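\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tri}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\mathcal{E}}

\begin{document}

\title{Markov Sources Whose Causal Rate Distortion Function Has Phase Transitions Dense in an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On every finite alphabet with at least three letters, we construct a nonempty open set of Markov sources with positive transition probabilities and the following property. On some interval of Hamming distortions, the causal rate distortion function has a Lipschitz derivative, but its second derivative fails to exist at a dense set of points. Hence no finite-letter formula, and no countable family of such formulas, describes it on any subinterval. An optimal reconstruction kernel is constructed throughout the interval. Kernels that use only the present source letter and a fixed number of past reproduction letters are strictly suboptimal there.
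\end{abstract}

\section{INTRODUCTION}

The causal rate distortion function (CRDF) $R^c(D)$ is the least mutual information rate between a source and a reproduction that meets distortion $D$ without anticipating the source. It goes back to Gorbunov and Pinsker \cite{gp}. It bounds from below the rate of the causal codes of \cite{ng}, and it governs the sequential coding of many independent copies of a source \cite{tatikonda}. Stavrou, Charalambous and Kourtellaris \cite{sck} formulate it on abstract alphabets and give an implicit exponential expression for the reconstruction kernel under a stationarity assumption. They leave its evaluation for specific sources to later work.

Several evaluations have followed. There is a closed form for scalar Gauss--Markov sources \cite{do} and a semidefinite program for vector ones \cite{tanaka}. There is also a closed form for the binary symmetric Markov source \cite{skc}, although the classical rate distortion function of that source is known explicitly only at small distortion. For general Markov sources, optimal kernels are described by backward recursions \cite{ssm,derpich} and approximated by dynamic programming \cite{hcs}. These results raise the question whether the CRDF of a finite Markov source always reduces to a finite-dimensional optimization, perhaps after the distortion axis is divided into pieces.

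This paper gives a negative answer. For an open set of Markov sources on any finite alphabet with at least three letters, Hamming distortion, and an interval $J$ of distortions depending on the source, we obtain the following.
\begin{itemize}
\item[1)] An optimal causal reconstruction kernel for every $D\in J$.
\item[2)] A dense set of phase transitions in $J$, that is, points where $R^c$ has no second derivative. This excludes finite-letter formulas on every subinterval of $J$.
\item[3)] Strict suboptimality on $J$ of the kernels $q_i(y_i;y_{i-k}^{i-1},x_i)$, for every $k$. In particular, the reduction to $k=1$ stated in \cite[Lemma 1]{hcs} cannot hold for all finite Markov sources.
\end{itemize}

\noindent{\bf Origin of the Transitions}.
In our sources, the reproduction letter $0$ is worth using after some reproduction histories and not after others. Apart from the history that has just produced a $0$, each history has its own threshold for the Lagrange multiplier. The histories act on a scalar state through contractions with overlapping images, and this makes the thresholds dense. All thresholds are crossed in the same direction, so their effects on $R^c$ cannot cancel.

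Several tools are borrowed. Optimization over posterior distributions is standard in persuasion problems \cite{kg,rsv}. The use of a common tangent plane to find posteriors that do not vary with the prior comes from rational inattention \cite{cdl,mx}. The covering argument for two overlapping contractions is the familiar one for Bernoulli convolutions. Non-analyticity is combined with o-minimality to exclude exact expressions in \cite{mimo}, for the capacity of a one-bit MIMO channel. From \cite{sck} we use only the definition of $R^c$.

\section{PROBLEM FORMULATION AND MAIN RESULTS}

The source and reproduction alphabets are $\mathcal X=\{0,1,\ldots,m\}$ with $m\ge2$, and $\rho(x,y)=1\{x\ne y\}$. Let $\mathcal P_m$ be the set of stochastic matrices on $\mathcal X$ with positive entries. The source $\{X_i\}$ is the stationary Markov chain with transition matrix $P\in\mathcal P_m$ and marginal $\pi$. Logarithms are natural.

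\begin{definition}(Causal Rate Distortion Function)
Let $R^c_{0,n}(D)$ be the infimum of $\frac1{n+1}I(X^n;Y^n)$ over the causal kernels $\otimes_{i=0}^n q_i(y_i;y^{i-1},x^i)$ that satisfy $\frac1{n+1}\sum_{i=0}^nE\rho(X_i,Y_i)\le D$. Set $R^c(D)\tri\lim_nR^c_{0,n}(D)$. For $k\ge1$, define $R^{c,k}(D)$ in the same way, with a lower limit, using only the possibly time-varying kernels $q_i(y_i;y_{i-k}^{i-1},x_i)$.
\end{definition}

The limit exists because using kernels independently on consecutive blocks makes $(n+1)R^c_{0,n}(D)$ subadditive in the block length.

\begin{theorem}(Dense Phase Transitions)\label{main}
For every $m\ge2$ there is a nonempty open set $\mathcal O\subset\mathcal P_m$ such that each $P\in\mathcal O$ has a nonempty open interval $J$ of distortions with the following properties.
\begin{itemize}
\item[1)] $R^c$ is differentiable on $J$, and its derivative is increasing and bi-Lipschitz.
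\item[2)] The points at which this derivative is not differentiable are dense in $J$.
\item[3)] $R^{c,k}(D)>R^c(D)$ for every $D\in J$ and every $k\ge1$.
\end{itemize}
\end{theorem}

By a \emph{finite-letter formula} we mean a function of $D$ that is definable, with arbitrary real constants, in the structure $\mathbb R_{\rm an,exp}$. This class contains every expression built in finitely many steps from arithmetic, $\exp$, $\log$, equations, inequalities, and infima or suprema over finitely many real variables. It therefore contains all optimizations of entropies and mutual informations of finitely many random variables on fixed finite alphabets, with or without auxiliary variables and Markov or stationarity constraints.

\begin{corollary}\label{cor}
Let $P$ and $J$ be as in Theorem~\ref{main}. Every finite-letter formula agrees with $R^c$ only on a nowhere dense subset of $J$. Given countably many formulas, there is a dense set of $D\in J$ at which none of them equals $R^c(D)$.
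\end{corollary}
\begin{IEEEproof}
A function of one variable definable in $\mathbb R_{\rm an,exp}$ is real analytic outside a finite set \cite{vdm}. If it agreed with $R^c$ on a set dense in a subinterval of $J$, then by continuity $R^c$ would be analytic on a smaller subinterval. This contradicts Theorem~\ref{main}, 2). The second assertion follows from Baire's theorem.
\end{IEEEproof}

\section{CONSTRUCTION OF THE SOURCES}

\subsection{The Cost of a Posterior}
Probability vectors are rows and functions on $\mathcal X$ are columns, so $b\chi=\sum_xb(x)\chi(x)$. For a multiplier $\lambda>0$, a letter $y$ and a probability vector $b$, define
\[
\ell_y(b)\tri H(bP)-H(b)+\lambda(1-b(y)),\qquad
K(b,b')\tri\mathbb D(b\|b')-\mathbb D(bP\|b'P)\ge0,
\]
where $H$ is entropy and $\mathbb D$ is relative entropy. For $b'$ with positive entries,
\begin{equation}\label{tangent}
\ell_y(b)=K(b,b')+b\big[\log b'-P\log(b'P)+\lambda\rho(\cdot,y)\big].
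\end{equation}
Thus $K(\cdot,b')$ is the difference between $\ell_y$ and its tangent plane at $b'$. The Hessian of $\ell_y$ at $b$, in a direction $\alpha$ whose entries sum to zero, is
\[
\mathcal H_b(\alpha)=\sum_x\frac{\alpha(x)^2}{b(x)}-\sum_x\frac{(\alpha P)(x)^2}{(bP)(x)} .
\]
It is positive definite by the Cauchy--Schwarz inequality and the positivity of $P$. The inward slope of $\ell_y$ at the boundary of the simplex is $-\infty$. Hence
\[
\Lambda_y(\chi)\tri\min_b\,[\ell_y(b)+b\chi]
\]
has a unique minimizer $B_y(\chi)$, which is interior. Both $\Lambda_y$ and $B_y$ are smooth in $(\chi,\lambda,P)$, and
\begin{equation}\label{breg}
\nabla\Lambda_y=B_y,\qquad \ell_y(b)+b\chi=\Lambda_y(\chi)+K(b,B_y(\chi)).
\end{equation}

\subsection{A Source at the Threshold}
From now on $\theta\tri2/3$ and $\gamma\tri1_{\{1\}}-1_{\{2\}}$.

\begin{lemma}\label{base}
There are $\lambda_0>0$, $P_0\in\mathcal P_m$ and a smooth function $\psi=\psi(\lambda,P)$, defined near $(\lambda_0,P_0)$, such that $\Lambda_y(\psi)=0$ for all $y$ and the vectors $\beta_y\tri B_y(\psi)$ form a basis. Let $\xi_y$ be the dual basis, so that $\beta_x\xi_y=1\{x=y\}$. At $(\lambda_0,P_0)$ the following hold for $y\ge1$.
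\begin{itemize}
\item[1)] $\beta_yP_0=\bar\beta\tri\frac1m\sum_{j\ge1}\beta_j$ and $\beta_0P_0=\theta\beta_0+(1-\theta)\bar\beta$. Consequently $P_0\xi_0=\theta\xi_0$.
\item[2)] The vector $d_y\tri\frac d{dt}B_y(\psi+t\xi_0)|_{t=0}$ satisfies $d_y\xi_0=-\kappa$, where $\kappa>0$ does not depend on $y$.
\item[3)] The function $C_y(\lambda,P)\tri\beta_yP\xi_0$ vanishes. There are $c_0>0$ and a matrix $Q_0$ with zero row sums such that, for all $y\ge1$ and real $\tau$, the derivative of $C_y$ in the direction $(c_0\tau,Q_0)$ is $\kappa(\tau+\gamma(y))$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $\mu_z=(z,\frac{1-z}m,\ldots,\frac{1-z}m)$. For $0<a<1/2$, define $P_0$ by $bP_0=\mu_{a+\theta(b(0)-a)}$. Set $\beta_0=\mu_{1/2}$ and, for $x,y\ge1$,
\[
\beta_y(0)=a,\qquad \beta_y(x)=(1-a)\frac{e^{\lambda_01\{x=y\}}}{e^{\lambda_0}+m-1}.
\]
By (\ref{tangent}), a function $\psi$ with $\Lambda_y(\psi)=0$ and $B_y(\psi)=\beta_y$ exists provided that $A_y-\lambda_01_{\{y\}}$ does not depend on $y$, where
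\[
A_y\tri\log(\beta_y/\mu_a)-P_0\log(\beta_yP_0/\mu_a).
\]
For $y\ge1$, the function $A_y-\lambda_01_{\{y\}}$ equals $0$ at the letter $0$ and $\log\frac m{e^{\lambda_0}+m-1}$ elsewhere. The function $A_0$ has a value $\alpha_0$ at $0$ and a common value $\alpha_1$ elsewhere. Also $\alpha_0>0$, since all entries of $\beta_0P_0/\mu_a$ are less than $1/(2a)$. We therefore take $\lambda_0=\alpha_0$, and need
\[
e^{\alpha_1}(e^{\alpha_0}+m-1)=m.
\]
As $a\to0$, we have $\alpha_0\sim(1-\theta)\log(1/a)$ while $\alpha_1$ stays bounded, so the left side tends to infinity. For $a=\frac12-t$, both $\alpha_0$ and $-\alpha_1$ equal $2(1-\theta^2)t+O(t^2)$. The left side is then $m-2(m-1)(1-\theta^2)t+O(t^2)$, which is less than $m$ for small $t>0$. Hence a solution $a$ exists, and we fix one.

The $\beta_y$ form a basis, with $\xi_0=(1_{\{0\}}-a)/(\frac12-a)$. The implicit function theorem extends $\psi$ to nearby $(\lambda,P)$. Statement 1) is immediate.

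Differentiating the first-order condition for $B_y$ gives $d_y\xi_0=-\mathcal H_{\beta_y}(d_y)$. This is negative because $\xi_0$ is not constant, and it is independent of $y\ge1$ by symmetry. This proves 2). Next, $H(bP_0)$ depends only on $b(0)$, and $\psi+t\xi_0$ is constant on $\{1,\ldots,m\}$. So the law $B_y(\psi+t\xi_0)$, conditioned on $\{1,\ldots,m\}$, does not depend on $t$. With $r=e^{\lambda_0}/(e^{\lambda_0}+m-1)$, it follows that
\[
d_y(0)=-\kappa(\tfrac12-a),\qquad d_y(y)=r\kappa(\tfrac12-a).
\]

For 3), let a dot denote the derivative along a path through $(\lambda_0,P_0)$, and put $G_y(b)=\dot\ell_y(b)+b\dot\psi$. The equations $\Lambda_y(\psi)=0$ give $G_y(\beta_y)=0$ for all $y$, and these conditions determine $\dot\psi$. For $y\ge1$, the first-order condition and the symmetry of the Hessian give the first identity below. The second follows from 1) and $\beta_j\xi_0\equiv0$ for $j\ge1$.
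\[
\dot\beta_y\xi_0=d_y\nabla G_y(\beta_y),\qquad
\dot C_y=\theta\dot\beta_y\xi_0+\beta_y\dot P\xi_0-\frac1m\sum_{j\ge1}\dot\beta_j\xi_0 .
\]
First move only $\lambda$, at unit speed. Then $G_y(b)=1-b(y)+b\dot\psi$, and $\dot\psi$ is a constant plus $(\frac12-(1-a)r)\xi_0$. Thus $\dot\beta_y\xi_0=-\kappa(1-r)/2$ and $\dot C_y=(1-\theta)\kappa(1-r)/2>0$.

Next move only $P$, along the path $bP=\mu_{a+\theta(b(0)-a)+t\,b\gamma}$. Put $\eta(z)=H(\mu_z)$. Then $\dot\psi=-\eta'(a)\gamma$, because the resulting function
\[
G_y(b)=(b\gamma)\big[\eta'(a+\theta(b(0)-a))-\eta'(a)\big]
\]
vanishes at $\beta_0,\ldots,\beta_m$. For $y\ge1$ we get $\dot\beta_y\xi_0=\theta\eta''(a)d_y(0)\,\beta_y\gamma$ and $\beta_y\dot P\xi_0=\beta_y\gamma/(\frac12-a)$. Each is a positive constant times $\gamma(y)$. Since $\sum_{j\ge1}\gamma(j)=0$, so is $\dot C_y$. Rescaling the two directions proves 3).
\end{IEEEproof}

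The sources and multipliers to be considered are
\begin{equation}\label{family}
P=P_0+\eps^2Q_0+\eps^3Q,\qquad \lambda=\lambda_0+\eps^2c_0\tau,\qquad |\tau|\le1,
\end{equation}
where $Q$ is any matrix with zero row sums and $\|Q\|<1$. A small $\eps>0$ will be chosen independently of $Q$. The resulting matrices $P$ form the open set $\mathcal O$.

\section{OPTIMAL CAUSAL RECONSTRUCTION}

\subsection{Existence of the Multipliers}
We construct Lagrange multipliers indexed by a state $s\in S\tri[0,30]$. The state measures how unprofitable the reproduction letter $0$ currently is.

Let $\mathcal U$ be the set of $U=(g_1,\ldots,g_m,w)$ in which each $g_y:S\to[-1,31]$ is $\frac34$-Lipschitz and $w\in[-1,1]^{m+1}$. It is complete in the supremum norm. Write $\bar g=\frac1m\sum_{y\ge1}g_y$. With $\psi$, $\beta_y$ and $\xi_y$ evaluated at (\ref{family}), define for $s,t\in S$
\begin{align*}
\omega_s&\tri\xi_0+\eps^2\kappa\sum_{y\ge1}(s-\theta g_y(s))\xi_y, &
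\Psi_s&\tri\eps^2\int_0^s\omega_{s'}\,ds',\\
\phi&\tri\psi+\eps^3\sum_{y\ge0}w_y\xi_y, &
\chi(s,t)&\tri\phi+\Psi_s-P\Psi_t .
\end{align*}
The symbol $\sm$ denotes any term that is $O(\eps)$ and has Lipschitz constant $O(\eps)$ in $(s,t,U,\tau)$. Until $\eps$ is fixed, all implied constants depend only on the objects in Lemma~\ref{base}.

\begin{lemma}\label{expand}
For $y\ge1$ and $b=B_y(\chi(s,t))$,
\begin{align}
h_y(s,t)\tri\frac{bP\omega_t}{\kappa\eps^2}&=\tau+\gamma(y)-\theta s+(1+\theta^2)t-\theta\bar g(t)+\sm,\label{e1}\\
\frac{b\,\omega_s}{\kappa\theta\eps^2}&=t-g_y(s)+\sm,\label{e2}\\
\eps^{-3}\Lambda_y(\chi(0,t))&=w_y+\sm.\label{e3}
\end{align}
Equation (\ref{e3}) also holds for $y=0$ and $t=0$. Moreover, $B_0(\chi(s,0))\,\omega_s=1+\sm$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{base},
\begin{gather*}
\chi(s,t)=\psi+\eps^2(s-\theta t)\xi_0+O(\eps^3),\qquad
b=\beta_y+\eps^2(s-\theta t)d_y+O(\eps^3),\\
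C_y=\kappa\eps^2(\tau+\gamma(y))+O(\eps^3).
\end{gather*}
At $\eps=0$ we have $d_yP\xi_0=-\kappa\theta$ and $\beta_yP\xi_j=1/m$ for $j\ge1$. Substitution gives (\ref{e1}) and (\ref{e2}) with errors $O(\eps)$. Next,
\[
\Lambda_y(\chi(0,t))=\beta_y(\chi(0,t)-\psi)+O(\eps^4)=\eps^3w_y-\beta_yP\Psi_t+O(\eps^4).
\]
Here $\Psi_0=0$, and $\beta_yP\Psi_t=\eps^2tC_y+O(\eps^4)=O(\eps^4)$ for $y\ge1$. This gives (\ref{e3}) with error $O(\eps)$. The last assertion, with error $O(\eps)$, follows from $\beta_0\xi_0=1$.

It remains to bound the Lipschitz constants. Each numerator is a smooth function of $\eps$, $Q$ and the finitely many quantities
\[
s,\ t,\ \tau,\ w,\ g_j(s),\ g_j(t),\ \textstyle\int_0^sg_j,\ \int_0^tg_j .
\]
The expansions above hold when these are treated as independent variables. By Taylor's theorem, each error is therefore $\eps$ times a smooth function of the same variables. The listed quantities are uniformly bounded and uniformly Lipschitz in $(s,t,U,\tau)$, so each error is of type $\sm$.
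\end{IEEEproof}

By (\ref{e1}), $h_y(s,t)$ increases in $t$ at rate at least $1+\theta^2-\frac34\theta-O(\eps)=\frac{17}{18}-O(\eps)$. Also $h_y(s,30)\ge\frac23-O(\eps)$. For small $\eps$ we may thus define
\[
f_y(s)\tri\min\{t\in S:h_y(s,t)\ge0\},\qquad b_y(s)\tri B_y(\chi(s,f_y(s)))\qquad(y\ge1),
\]
and we put $f_0(s)\tri0$.

These maps satisfy a one-sided comparison. Let $t=f_y(s)$ be computed from $(U,\tau)$ and $t'=f_y(s')$ from $(U',\tau')$, and let $\Delta=|s'-s|+\|U'-U\|+|\tau'-\tau|$. Then
\begin{equation}\label{comp}
t'-t\le\tfrac{12}{17}\Big[(s'-s)+\sup(\bar g'-\bar g)-\tfrac32(\tau'-\tau)\Big]_++O(\eps)\Delta .
\end{equation}
Here primes label the second set of data. To see (\ref{comp}), suppose $t'>t$. Then $t'>0$, so $h'_y(s',t')=0\le h_y(s,t)$. Subtract the two expansions (\ref{e1}) and use $\bar g'(t')-\bar g(t)\le\frac34(t'-t)+\sup(\bar g'-\bar g)$.

\begin{lemma}\label{fixed}
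For small $\eps$ there is $U(\tau)\in\mathcal U$, Lipschitz in $\tau$ with constant $O(1)$, for which the maps $f_y$ are $\frac34$-Lipschitz and the following hold for all $s\in S$ and $y\ge1$.
\begin{itemize}
\item[1)] $b_y(s)\,\omega_s=0$.
\item[2)] $\Lambda_y(\chi(s,f_y(s)))=0$.
\item[3)] $\Lambda_0(\chi(s,0))\ge0$, with equality exactly when $s=0$.
\item[4)] At $\tau=-\frac13$, we have $f_y(s)=\theta s+1-\gamma(y)+O(\eps)$ and $h_1(0,0)=O(\eps)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Map $U$ to $\widetilde U$ by
\begin{align}
\tilde g_y(s)&=g_y(s)+\frac{b_y(s)\,\omega_s}{\kappa\theta\eps^2}=f_y(s)+\sm &&(y\ge1),\label{map}\\
\tilde w_y&=w_y-\eps^{-3}\Lambda_y(\chi(0,f_y(0)))=\sm &&(y\ge0),\nonumber
\end{align}
where the terms $\sm$ are evaluated at $t=f_y(s)$ and $t=f_y(0)$, respectively. Apply (\ref{comp}) in both orders. It shows that $f_y(s)$ and $\tilde g_y(s)$ have Lipschitz constant $\frac{12}{17}+O(\eps)<\frac34$ in each of $s$ and $U$, and $O(1)$ in $\tau$. So the map is a contraction of $\mathcal U$ into itself, and its fixed point $U(\tau)$ is $O(1)$-Lipschitz in $\tau$.

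The fixed point equations give 1), and they give 2) and 3) at $s=0$. The function in 2) is Lipschitz in $s$. By (\ref{breg}), its derivative is almost everywhere
\[
\eps^2\Big[b_y(s)\,\omega_s-\frac{df_y}{ds}\;b_y(s)P\omega_{f_y(s)}\Big].
\]
The first term vanishes by 1). Where $f_y(s)>0$, the second vanishes because $h_y(s,f_y(s))=0$. On $\{f_y=0\}$, the derivative $df_y/ds$ vanishes almost everywhere. This proves 2). The function in 3) has derivative $\eps^2B_0(\chi(s,0))\,\omega_s>0$, which proves 3).

For 4), delete the terms $\sm$ from (\ref{e1}) and from the map. This changes the contraction, and hence its fixed point, by $O(\eps)$. At $\tau=-\frac13$ the simplified map fixes $g_y(s)=\theta s+1-\gamma(y)$, $w=0$, because (\ref{e1}) then reads $h_y(s,t)=t-\theta s-1+\gamma(y)$.
\end{IEEEproof}

\subsection{Thresholds of the Reproduction Histories}
From now on $U=U(\tau)$. A \emph{node} is a finite word $v$ over $\{1,\ldots,m\}$. It records the reproduction since the last $0$, so we set $v0\tri\emptyset$. The label $y(v)$ is the last letter of $v$, with $y(\emptyset)=0$. Define
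\[
s_\emptyset=0,\quad b_\emptyset=B_0(\phi),\qquad
s_{vy}=f_y(s_v),\quad b_{vy}=b_y(s_v),\quad \sigma_{vy}=h_y(s_v,0)\quad(y\ge1).
\]
For $v\ne\emptyset$, we have $s_v=0$ if and only if $\sigma_v\ge0$.

\begin{lemma}\label{mono}
For small $\eps$, the quantities $s_v$, $b_v$ and $\sigma_v$ are Lipschitz in $\tau$, uniformly in $v$. For $v\ne\emptyset$ and $\tau'>\tau$,
\begin{equation}\label{cross}
\sigma_v(\tau')-\sigma_v(\tau)\ge\tfrac12(\tau'-\tau).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\delta=\tau'-\tau$, and mark quantities at $\tau'$ by primes. By (\ref{comp}) and Lemma~\ref{fixed}, $|s'_{vy}-s_{vy}|\le\frac34|s'_v-s_v|+O(\delta)$. Induction gives the Lipschitz assertions. In particular, every term $\sm$ changes by $O(\eps\delta)$.

Let $\Gamma=\max_y\sup(g'_y-g_y)_+$. Equations (\ref{comp}) and (\ref{map}) give $\Gamma\le\frac{12}{17}\Gamma+O(\eps\delta)$, so $\Gamma=O(\eps\delta)$. Using (\ref{comp}) again,
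\[
(s'_{vy}-s_{vy})_+\le\tfrac{12}{17}(s'_v-s_v)_++O(\eps\delta).
\]
Hence $(s'_v-s_v)_+=O(\eps\delta)$ uniformly in $v$. Now (\ref{e1}) yields $\sigma'_{vy}-\sigma_{vy}\ge\delta-O(\eps\delta)$.
\end{IEEEproof}

For a word $u$, let $f_u$ be the composition of the maps $f_y$ along $u$, so that $s_{vu}=f_u(s_v)$.

\begin{lemma}\label{dense}
Choose $\zeta>0$ small and then $\eps>0$ small. The following hold for every $\tau$ in $T\tri(-\frac13+\zeta,-\frac13+2\zeta)$.
\begin{itemize}
\item[1)] $\sigma_1=h_1(0,0)\ge\zeta/4$, and so $f_1(0)=0$.
\item[2)] There is $s^*>0$ such that, for each $j$, the intervals $f_u([0,s^*])$ with $u\in\{1,2\}^j$ cover $[0,s^*]$. Every point of $[0,s^*]$ is a limit of states $s_v$.
\item[3)] The function $h_1(\cdot,0)$ is strictly decreasing and has a zero $s^\circ\in(0,s^*)$.
\end{itemize}
Furthermore, the values of $\tau$ at which some $\sigma_v$ vanishes are dense in $T$.
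\end{lemma}
\begin{IEEEproof}
Statement 1) follows from Lemma~\ref{fixed}, 4) and (\ref{cross}). On $T$ we have $f_1(s)=\frac23s+O(\zeta+\eps)$ and $f_2(s)=\frac23s+2+O(\zeta+\eps)$. Let $s^*$ be the fixed point of $f_2$. Up to errors $O(\zeta+\eps)$, we have $s^*=6$, $f_1(s^*)=4$ and $f_2(0)=2$. Thus $f_1(s^*)>f_2(0)>0$.

The images of $[0,s^*]$ under $f_1$ and $f_2$ contain $[0,f_1(s^*)]$ and $[f_2(0),s^*]$, so they cover $[0,s^*]$. Iteration gives the covering in 2). Every point of $f_u([0,s^*])$ is within $(\frac34)^{|u|}s^*$ of $s_u=f_u(0)$, which completes 2). Statement 3) follows from (\ref{e1}), from $h_1(0,0)>0$ and from $f_1(s^*)>0$.

Finally, fix $\tau\in T$. By 2) and 3), there are nodes $u$ for which $|\sigma_{u1}(\tau)|$ is arbitrarily small. By (\ref{cross}) and continuity, $\sigma_{u1}$ then vanishes within distance $2|\sigma_{u1}(\tau)|$ of $\tau$.
\end{IEEEproof}

\subsection{The Optimal Kernel}
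Let $\tau\in T$. The vectors $b_{v0},\ldots,b_{vm}$ are within $O(\eps^2)$ of $\beta_0,\ldots,\beta_m$, so they form a basis. Define $\nu_v$ by
\begin{equation}\label{split}
b_vP=\sum_{y=0}^m\nu_v(y)\,b_{vy}.
\end{equation}
Its entries sum to one. By Lemma~\ref{base}, 1), $\nu_v$ is within $O(\eps^2)$ of $(\theta,\frac{1-\theta}m,\ldots,\frac{1-\theta}m)$ if $v=\emptyset$, and of $(0,\frac1m,\ldots,\frac1m)$ otherwise. For $v\ne\emptyset$, multiply (\ref{split}) by $\omega_{s_v}$ and use Lemma~\ref{fixed}, 1) and the definition of $f_y$. This gives
\begin{equation}\label{hazard}
\nu_v(0)=\frac{\kappa\eps^2(\sigma_v)_+}{b_\emptyset\omega_0},\qquad b_\emptyset\omega_0=1+\sm .
\end{equation}
So for small $\eps$, each $\nu_v$ is a probability vector with $\nu_v(y)\ge1/(4m)$ for $y\ge1$. By (\ref{cross}) and (\ref{hazard}), at the node $v=1$ the probability $\nu_v(0)$ increases in $\tau$ at rate at least $\kappa\eps^2/4$.

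Fix such an $\eps$ and a source $P\in\mathcal O$. Constants $c,C>0$ may now depend on both. Let $L$ be the interval of multipliers $\lambda$ corresponding to $T$.

Consider the Markov chain that moves from $v$ to $vy$ with probability $\nu_v(y)$. After $j$ consecutive ones, the state is at most $30(\frac34)^j$. So there is $j_0$ such that, from any state, $j_0$ consecutive ones lead to $\sigma_v\ge\zeta/8$ and hence to $\nu_v(0)\ge c$. The return time to $\emptyset$ therefore has an exponential tail, uniformly on $L$.

Let $W(v)>0$ be the product of the transition probabilities along $v$. The stationary law is $p(v)=W(v)/\sum_uW(u)$. By Lemma~\ref{mono}, $\log W(v)$ is $C|v|$-Lipschitz in $\lambda$, and $\sum_v|v|W(v)$ is bounded on $L$. It follows that $p$ is Lipschitz in $\lambda$ in the $\ell^1$ norm. Define
\[
\mathcal I(\lambda)\tri\sum_vp(v)\big[H(b_vP)-H(b_v)\big],\qquad
D(\lambda)\tri\sum_vp(v)\big[1-b_v(y(v))\big],\qquad F(\lambda)\tri-\pi\phi .
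\]
In particular, $D(\lambda)$ is Lipschitz on $L$.

\begin{theorem}(Optimal Reconstruction)\label{opt}
Let $P\in\mathcal O$ and $\lambda\in L$. Then
\[
\min_D\,[R^c(D)+\lambda D]=F(\lambda),\qquad R^c(D(\lambda))=\mathcal I(\lambda)=F(\lambda)-\lambda D(\lambda).
\]
With a suitable initial node, this rate is attained by the kernel
\begin{equation}\label{kernel}
q^*(y;v,x)=\frac{\nu_v(y)\,b_{vy}(x)}{(b_vP)(x)},
\end{equation}
where $v$ is the current node and $x$ is the new source letter. Moreover, for $\lambda'\le\lambda$ in $L$, with primes marking quantities at $\lambda'$,
\begin{equation}\label{regret}
\int_{\lambda'}^{\lambda}\big[D(\lambda')-D(z)\big]dz=\sum_vp'(v)K(b'_v,b_v).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Take any causal kernel. Let $\hat b_i$ be the law of $X_i$ given $Y^i$, with $\hat b_{-1}=\pi$. Causality and the Markov property give $E[\hat b_i|Y^{i-1}]=\hat b_{i-1}P$. Therefore
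\[
I(X^n;Y^n)\ge\sum_{i=0}^nI(X_i;Y_i|Y^{i-1})=\sum_{i=0}^nE\big[H(\hat b_{i-1}P)-H(\hat b_i)\big].
\]
Put $\hat s_{-1}=0$ and $\hat s_i=f_{Y_i}(\hat s_{i-1})$. By Lemma~\ref{fixed},
\[
Z_i\tri\ell_{Y_i}(\hat b_i)+\hat b_i\,\chi(\hat s_{i-1},\hat s_i)\ge0 .
\]
We have $E\hat b_i=\pi$ and $E[\hat b_i\Psi_{\hat s_{i-1}}]=E[\hat b_{i-1}P\Psi_{\hat s_{i-1}}]$. So the terms containing $\Psi$ telescope, and
\begin{equation}\label{lower}
I(X^n;Y^n)+\lambda\sum_{i=0}^nE\rho(X_i,Y_i)\ge(n+1)F(\lambda)+\sum_{i=0}^nEZ_i-C.
\end{equation}
Thus $R^c(D)+\lambda D\ge F(\lambda)$ for all $D$.

\emph{Upper bound.} By (\ref{split}), $\sum_vp(v)b_v$ is invariant under $P$, so it equals $\pi$. Given $X_0=x$, draw $V_0=v$ with probability $p(v)b_v(x)/\pi(x)$, and set $Y_0=y(V_0)$. For $i\ge1$, draw $Y_i$ from $q^*(\cdot\,;V_{i-1},X_i)$ and set $V_i=V_{i-1}Y_i$. This reproduction is causal. By Bayes' rule and induction, $X_i$ has law $b_{V_i}$ given $V^i$, and $\{V_i\}$ is the stationary node chain. The distortion is $D(\lambda)$, and
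\[
I(X^n;Y^n)\le I(X^n;V^n)=\sum_{i=0}^nI(X_i;V_i|V^{i-1})\le\log(m+1)+n\,\mathcal I(\lambda).
\]
Hence $R^c(D(\lambda))\le\mathcal I(\lambda)$.

\emph{Comparison.} Let $\lambda'\le\lambda$. By (\ref{split}) at $\lambda'$ and the stationarity of $p'$,
\[
\mathcal I(\lambda')+\lambda D(\lambda')-F(\lambda)
=\sum_vp'(v)\sum_y\nu'_v(y)\big[\ell_y(b'_{vy})+b'_{vy}\,\chi(s_v,s_{vy})\big].
\]
For $y\ge1$ the bracket equals $K(b'_{vy},b_{vy})$, by (\ref{breg}) and Lemma~\ref{fixed}, 2). If $\nu'_v(0)>0$, then either $v=\emptyset$ or $\sigma_v\ge\sigma'_v>0$. In both cases $s_v=0$, so the same equality holds for $y=0$. Consequently
\begin{equation}\label{gap}
\mathcal I(\lambda')+\lambda D(\lambda')-F(\lambda)=\sum_vp'(v)K(b'_v,b_v).
\end{equation}
Taking $\lambda'=\lambda$ shows that the lower and upper bounds agree. Thus $F$ is concave on $L$, with supergradient $D(\lambda)$. As $D$ is continuous, $dF/d\lambda=D$, and (\ref{gap}) becomes (\ref{regret}).
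\end{IEEEproof}

\section{PROPERTIES OF $R^c(D)$}
We now prove the three parts of Theorem~\ref{main}, with $J\tri D(L)$.

\subsection{First Derivative}
\begin{IEEEproof}[Proof of Theorem~\ref{main}, 1)]
The function $D(\lambda)$ is nonincreasing and Lipschitz. By (\ref{split}), $\nu_v(0)$ is a smooth function of $b_v,b_{v0},\ldots,b_{vm}$. At $v=1$ it increases in $\lambda$ at a rate bounded below. So for $\lambda'<\lambda$, one of these finitely many posteriors moves by at least $c(\lambda-\lambda')$. The stationary weights of these nodes are bounded below, and (\ref{regret}) gives
\[
(\lambda-\lambda')\big[D(\lambda')-D(\lambda)\big]\ge c(\lambda-\lambda')^2 .
\]
Hence $D$ is a decreasing bi-Lipschitz map of $L$ onto an open interval $J$. By Theorem~\ref{opt}, the slope of the chord of $R^c$ between $D(\lambda)$ and $D(\lambda')$ lies between $-\lambda$ and $-\lambda'$. The derivative of $R^c$ at $D(\lambda)$ is therefore $-\lambda$.
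\end{IEEEproof}

\subsection{Second Derivative}
\begin{IEEEproof}[Proof of Theorem~\ref{main}, 2)]
Let $\lambda_1\in L$ be a multiplier at which $\sigma_u=0$ for some node $u$. Such multipliers are dense in $L$ by Lemma~\ref{dense}. By the proof of part 1), it suffices to show that $D(\lambda)$ is not differentiable at $\lambda_1$.

Suppose it has derivative $-A$ there. For $i\in\{-1,0,1\}$ and small $\delta>0$, let $b^i=(b^i_v)_v$ be the family of posteriors at $\lambda_1+i\delta$. Let $p^0$ be the stationary law at $\lambda_1$, and introduce the Hilbert norm
\[
\|\alpha\|_*^2\tri\sum_vp^0(v)\,\mathcal H_{b_v^0}(\alpha_v).
\]
The posteriors lie in a compact subset of the open simplex and are uniformly Lipschitz in $\lambda$. The stationary law is Lipschitz in $\ell^1$. Thus, for the multipliers with indices $i<j$, the right side of (\ref{regret}) is $\frac12\|b^j-b^i\|_*^2+O(\delta^3)$. The left side is $\frac12A(j-i)^2\delta^2+o(\delta^2)$. The parallelogram law now gives
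\[
\|b^1-2b^0+b^{-1}\|_*^2
=2\|b^1-b^0\|_*^2+2\|b^0-b^{-1}\|_*^2-\|b^1-b^{-1}\|_*^2=o(\delta^2).
\]
Every node has positive weight, so $b^1_v-2b^0_v+b_v^{-1}=o(\delta)$ for each fixed $v$.

The probability $\nu_u(0)$ is a smooth function of finitely many posteriors, each of which moves by $O(\delta)$. Its second difference at $\lambda_1$ is therefore $o(\delta)$ as well. But by (\ref{cross}) and (\ref{hazard}), $\nu_u(0)$ vanishes at $\lambda_1-\delta$ and at $\lambda_1$, and is at least $c\delta$ at $\lambda_1+\delta$. This is a contradiction.
\end{IEEEproof}

\subsection{Reproduction Memory}
\begin{IEEEproof}[Proof of Theorem~\ref{main}, 3)]
Fix $\lambda\in L$ and $k\ge1$. We first find two nodes that a kernel of memory $k$ cannot distinguish. By Lemma~\ref{dense}, for some $z\in\{1,2\}^k$ the interval $f_z([0,s^*])$ contains a nondegenerate subinterval of $(0,s^\circ)$. By density and continuity, there are words $u,\tilde u$ such that $s_{uz}$ and $s_{\tilde uz}$ are distinct points of $(0,s^\circ)$. Since $f_1(0)=0$, we may prefix ones to make $u$ and $\tilde u$ equally long.

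The nodes $v=uz1$ and $\tilde v=\tilde uz1$ have equal length and the same last $k$ letters. The numbers $\sigma_v$ and $\sigma_{\tilde v}$ are positive and distinct. Hence $s_v=s_{\tilde v}=0$ and $b_{vy}=b_{\tilde vy}$ for all $y$, while $\nu_v\ne\nu_{\tilde v}$. The kernels (\ref{kernel}) at $v$ and $\tilde v$ differ, since equality would make $\nu_v$ and $\nu_{\tilde v}$ proportional.

Let $N=j_0+|v|+3$. For kernels of memory $k$ and $i\ge k$, the quantity $E[Z_{i+1}+\cdots+Z_{i+N}|Y^i]$ is a fixed function of
\[
(\hat s_i,\ \hat b_i,\ Y^i_{i-k+1},\ q_{i+1},\ldots,q_{i+N}).
\]
These arguments range over a compact set. The function is continuous: it is a finite sum of branch probabilities times bounded factors, and each factor is continuous wherever its branch has positive probability.

Suppose the function vanishes at some point. By (\ref{breg}) and Lemma~\ref{fixed}, on every branch of positive probability an output $y\ge1$ from state $s$ produces the posterior $b_y(s)$, and an output $0$ produces $b_\emptyset$. From the second step on, the output probabilities are therefore the unique coordinates in (\ref{split}). The bounds on these coordinates and formula (\ref{hazard}) hold from any starting state in $S$.

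So the first output can be followed, with positive probability, by $j_0$ ones, then a $0$, and then either $v$ or $\tilde v$. At the next step the kernel must equal (\ref{kernel}) at the respective node. This is impossible, because the time and the last $k$ outputs are the same on both branches.

The function thus has a minimum $c_k>0$. Summing over consecutive blocks of $N$ steps in (\ref{lower}) gives $R^{c,k}(D(\lambda))\ge R^c(D(\lambda))+c_k/N$.
\end{IEEEproof}

\section{CONCLUSION}
Under Hamming distortion, the CRDF of a positive Markov source on three or more letters can have phase transitions dense in an interval, and this behavior persists under small changes of the transition matrix. On that interval an optimal kernel is obtained from a contraction on a space of functions, while no finite-letter formula holds on any subinterval. The construction is perturbative: the open set and the interval are small, and we have not estimated their size numerically. We do not determine how common such transitions are among all Markov sources.

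\begin{thebibliography}{99}
\bibitem{gp} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol. 9, 1973.
\bibitem{ng} D. L. Neuhoff and R. K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{tatikonda} S. Tatikonda, ``Control under communication constraints,'' Ph.D. dissertation, MIT, 2000.
\bibitem{sck} P. A. Stavrou, C. D. Charalambous, and C. K. Kourtellaris, ``Causal rate distortion function on abstract alphabets: Optimal reconstruction and properties,'' arXiv preprint, Feb. 2012.
\bibitem{do} M. S. Derpich and J. {\O}stergaard, ``Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{tanaka} T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
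\bibitem{skc} P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, ``Information nonanticipative rate distortion function and its applications,'' arXiv:1405.1593, 2014.
\bibitem{ssm} J. Steiner, C. Stewart, and F. Mat\v{e}jka, ``Rational inattention dynamics: Inertia and delay in decision-making,'' \emph{Econometrica}, vol. 85, 2017.
\bibitem{derpich} M. S. Derpich, ``The structure of the realizations of the causal information rate-distortion function for Markovian sources: Realizations with densities,'' arXiv:1809.05968, 2018.
\bibitem{hcs} Z. He, C. D. Charalambous, and P. A. Stavrou, ``A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources,'' arXiv:2411.11698, 2024.
\bibitem{kg} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol. 101, 2011.
\bibitem{rsv} J. Renault, E. Solan, and N. Vieille, ``Optimal dynamic information provision,'' arXiv:1407.5649, 2014.
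\bibitem{cdl} A. Caplin, M. Dean, and J. Leahy, ``Rationally inattentive behavior: Characterizing and generalizing Shannon entropy,'' \emph{J. Political Economy}, vol. 130, 2022.
\bibitem{mx} J. Miao and H. Xing, ``Dynamic discrete choice under rational inattention,'' \emph{Economic Theory}, vol. 77, 2024.
\bibitem{mimo} ``The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power,'' arXiv:2612.27133, 2026.
\bibitem{vdm} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, 1994.
\end{thebibliography}

\end{document}
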